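# Long-Lived Flows Need No Buffer in the Window Model: Full Utilization with Reno-Order Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers need large buffers mainly because flows cut their windows abruptly. The familiar rule $B=\mathrm{BDP}/\sqrt n$ is proved by assuming that the $n$ flows are fair and desynchronized. The standard algorithms that cut gently need less buffer, but pay with more loss or slower convergence. We show that this price can be avoided in the window model used by buffer sizing theory, in which long-lived flows with a common RTT share one drop-tail link and packet timing is ignored.

We give a deterministic, loss-based algorithm, Fuse, that knows neither $n$ nor the BDP. If all flows run it and none leaves, a link that has filled once stays fully utilized **with no buffer**, whichever packets are dropped and whenever new flows arrive.

Suppose further that drops hit uniformly random packets and that the fair window $\bar w$ is at least 10 packets. Then the loss rate is $O(1/\bar w^2)$, the same order as TCP Reno's. At any time $O(\bar w\sqrt{\log n})$ or more RTTs after the set of flows stops changing, each flow is within a factor $\Delta\le\bar w$ of its fair share with probability $1-O(1/\Delta)$. No loss-based algorithm that claims free capacity as quickly can improve the loss rate by more than a constant factor, whatever its buffer. We also bound the buffer needed when the link drops packets early.

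## 1 Introduction

When a flow sees congestion it backs off, and the router's buffer keeps the link busy until the flow recovers. That buffer costs memory and adds delay, so we would like to know how much of it congestion control really requires.

Consider $n$ flows on a link with bandwidth-delay product BDP and a buffer of $B$ packets, and write $\bar w=(\mathrm{BDP}+B)/n$ for the fair window. For loss-based algorithms, the known answers fall into two cases.

**Case 1: Flows that back off sharply.** TCP Reno halves its window after a loss. It loses a fraction $\Theta(1/\bar w^2)$ of its packets [4], and can double its fair window in $\Theta(\bar w)$ RTTs. One Reno flow needs $B=\mathrm{BDP}$ [2]. Many flows need $O(\mathrm{BDP}/\sqrt n)$ if their windows are independent [3], or if they are almost fair and few of them see each loss [1]. These conditions are assumed, and can fail.

**Case 2: Flows that back off gently.** A flow can instead give up one packet per drop, which cancels the overflow exactly and needs no buffer. If it grows by $a$ packets per RTT, it loses a fraction of about $a/\bar w$ and needs $\bar w/a$ RTTs to double. Relentless TCP [5] takes $a=1$, and loses about $\bar w$ times as much as Reno. IIAD [7] takes $a\approx1/\bar w$, and is about $\bar w$ times slower.

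Spang, Arslan and McKeown [1] suggest that a new algorithm might reach $B=O(\mathrm{BDP}/n)$, and they end by predicting that future algorithms will need only very small buffers. In view of Case 2, the real question is whether this is possible without losing a factor of $\bar w$ elsewhere.

We show that in their model it is. Our algorithm gives up a constant fraction of its window after a typical loss, as Reno does, but it does so *at one packet per RTT*. Each such slow decrease cancels the additive increase of exactly one flow. When a decrease ends, the link overflows by one packet, and that drop starts the next decrease. Individual windows keep rising and falling, which makes them fair, while their sum never falls.

Section 2 gives the model and the algorithm, and proves that no buffer is needed. Section 3 derives loss and fairness from the dynamics, and proves a matching lower bound. Section 4 treats links that drop packets early. Sections 5 to 7 give recommendations, related work and open problems.

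**Contributions:** For long-lived flows on one link in the window model, we give:

1. An algorithm that keeps the link fully utilized for every $n$ and every $B\ge0$, with no assumption on fairness or synchronization (Theorem 3).
2. Under random drops, proofs of Reno-order loss, convergence to almost fairness, and recovery after flows leave (Theorems 6–8).
3. A lower bound showing that its loss rate is optimal up to a constant, among loss-based algorithms of the same responsiveness with any buffer (Theorem 9).
4. Buffer sizing rules for a link that may drop up to $\sigma\le n$ packets early (Theorem 10).

| Sufficient buffer | Loss rate | RTTs to double | Algorithm and assumptions | Source |
|---|---|---|---|---|
| $\mathrm{BDP}$ | $\bar w^{-2}$ | $\bar w$ | Reno | [2] |
| $\mathrm{BDP}/\sqrt n$ | $\bar w^{-2}$ | $\bar w$ | Reno, assumed fair and desynchronized | [1, 3] |
| $0$ | $\bar w^{-1}$ | $\bar w$ | One packet per drop, $a=1$ | [5, 6] |
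| $0$ | $\bar w^{-2}$ | $\bar w^2$ | One packet per drop, $a\approx1/\bar w$ | [7] |
| $0$ | $\bar w^{-2}$ | $\bar w$ | **Fuse**; random drops for the loss bound | **Theorems 3, 6** |
| $\sigma+\sigma(\sigma+\log(n\bar w))\,\bar w/n$ | $\bar w^{-2}$ | $\bar w$ | **Fuse**; early drops, random drops, aligned rounds, with high probability | **Theorems 6, 10** |

*Table 1: Buffers for full utilization, with constant factors omitted. For earlier algorithms, loss and time are the usual steady-state estimates.*

## 2 Sizing buffers in the window model

### 2.1 Technical preliminaries

All flows have the same RTT; Section 3.5 relaxes this. We measure time at the bottleneck, in *periods*. A period has a fixed length, common to all flows, of at least one RTT including queueing. When we compare with other algorithms, a period is one RTT. The system starts empty at some finite time.

**Definition.** Let $w_i(t)$ be the number of packets of flow $i$ that are in flight and have not been dropped, after all events at time $t$. Let $W(t)=\sum_i w_i(t)$, and let $M=\mathrm{BDP}+B$, an integer. At most $n$ flows are present at any time, and $\bar w=M/n$.

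**Assumption 1 (Link).** At each instant the senders first change their windows, and then the link drops packets one at a time. Afterwards $W(t)\le M$, and if any packet was dropped then $W(t)\ge M-\sigma$. The link is fully utilized whenever $W(t)\ge\mathrm{BDP}$.

With $\sigma=0$, the link drops exactly the packets that fit neither on the path nor in the buffer. This is the queue and loss model of [1, Section 3.3], with the number of drops made explicit. A positive $\sigma$ allows early drops, such as those that [1] attributes to bursts. Within the stated limits, an adversary who sees the past decides when drops occur.

**Assumption 2 (Feedback).** A sender learns which of its packets was dropped, and when, in time to act one period after the drop. It receives no other congestion signal.

The next assumption is used only where we say so.

**Assumption 3 (Random drops).** Given the past, including the time of the drop, each drop hits a uniformly random packet in flight.

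Flows may start at arbitrary real times. If all window changes and drops occur at integer times, we call the flows *aligned* and call those times *rounds*.

This model does not make small buffers easy. Let $n$ aligned Reno flows start together and grow additively, with $\sigma=0$ and $n$ dividing $M$. The first overflow drops $n$ packets. Under random drops each flow escapes with probability at most $1/e$, so the expected aggregate window falls below $0.69M+2n$.

### 2.2 Settings where our assumptions do not hold

The window model ignores how packets are spaced within an RTT, and lets a sender change its window at a chosen instant. So "no buffer" means that none is needed to absorb the dynamics of congestion control. A real router must still absorb bursts. Section 4 models one effect of bursts, but is not a packet-level analysis.

We consider one bottleneck, on which every flow runs our algorithm. When a flow leaves, its window disappears and the link may be idle for a while. We bound the recovery time, but do not treat continual departures. Real drop-tail queues can also favor some flows. This violates Assumption 3, but does not affect Theorem 3.

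### 2.3 The Fuse algorithm

A Fuse sender divides its window into *lanes*, ordered by age. An open lane keeps one packet in flight, sending a new one whenever the previous one is acknowledged. Thus $w_i(t)$ is the number of open lanes. A flow starts with no lanes and follows three rules.

1. **Open** one new lane every period.
2. When a lane's packet is dropped, the lane closes. We say it is **hit**.
3. One period after a lane closes, for either reason, close the lane that was opened just before it, if that lane is still open. We say that lane is **retired**.

Closed lanes never reopen, and lost data is resent in other lanes. Rule 2 needs no action from the sender, since a dropped packet produces no acknowledgement. Rule 3 is possible by Assumption 2.

For example, suppose lanes $1,\dots,10$ are open and lane 6 is hit. Lanes $5,4,3,2,1$ are retired over the next five periods, like a burning fuse. Younger lanes are unaffected.

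Two facts follow from Rule 3 by induction.

* **(F1)** If a lane is hit at time $r$, the lane $k$ places older is closed by time $r+k$.
* **(F2)** If a lane closes at time $r$, then for some $k\ge0$ the lane $k$ places younger was hit at time $r-k$.

### 2.4 Fuse keeps the link full without a buffer

We first show that drops cannot be too rare.

**Lemma 1.** *If $n$ Fuse flows are present throughout $[s,s+J]$, where $J$ is a positive integer, then at least $n-M/J$ drops occur in $(s,s+J]$.*

*Proof.* By (F2), a flow that is not hit in the interval keeps all $J$ lanes that it opens there. Since $W(s+J)\le M$, at most $M/J$ flows can do so. ∎

So there is a drop in every $\lfloor\bar w\rfloor+1$ periods, and there are at least $n/2$ drops in every
$$J_0:=\lceil2\bar w\rceil$$
periods.

Next, let $\partial W(t)=W(t)-W(t^-)$ be the net change at time $t$, and let $L(t)$ be the number of drops at time $t$.

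**Lemma 2.** *If no flow leaves during $[t-1,t]$, then $\partial W(t)+L(t)\ge\partial W(t-1)$.*

*Proof.* Let $N(t)$ and $R(t)$ count the lanes opened and retired at time $t$. At both times, $\partial W=N-R-L$. Each flow that opened a lane at $t-1$ opens one at $t$, so $N(t)\ge N(t-1)$. Each retirement at $t$ is caused by a different lane closing at $t-1$, so $R(t)\le R(t-1)+L(t-1)$. Subtracting gives the claim. ∎

**Theorem 3.** *Let $\sigma=0$ and $B\ge0$. Suppose Fuse flows start at arbitrary times and never leave, and an adversary chooses which packets are dropped. Then $W(t)$ never decreases. In particular, from the first drop onward $W(t)=M$ and the link is fully utilized. If $n$ flows are present at time $s$, this holds for all $t\ge s+\bar w+1$.*

*Proof.* Suppose $t$ is the first time with $\partial W(t)<0$. There is no drop at $t$, since a drop gives $W(t)=M\ge W(t^-)$. Lemma 2 then gives $\partial W(t-1)\le\partial W(t)<0$, a contradiction. The last claim follows from Lemma 1. ∎

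The theorem allows every flow to lose a packet at the same moment. Synchronization is harmless because the number of drops is exactly the number of extra decreases needed to cancel the growth.

## 3 Loss and fairness without a buffer

The algorithms of Case 2 also keep the link full. We now show that Fuse avoids their cost.

**Standing conditions.** In Sections 3 and 4 and the appendices, $\bar w\ge10$, $\sigma\le n$, and no flow leaves after time 0. The history up to time 0 is arbitrary: Fuse flows may have come and gone, and an adversary may have chosen the drops. Probabilities are conditional on that history. Constants in $O(\cdot)$ are absolute, and we have not optimized them. We will often use
$$0.9M\le M-\sigma,\qquad M+n\le1.1M,\qquad J_0\le2.1\bar w.$$
Just before any single drop, the number of open lanes is between $M-\sigma$ and $M+n$.

### 3.1 How long a lane stays open

The times of drops depend on all the windows, and the windows depend on all earlier drops. The next lemma holds however those times are determined, so we never need to assume that flows are independent. For $s<t$, define
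$$H(s,t)=\frac1{M+n}\sum_{s<r\le t}L(r)\,\min(r-s,\;t-r).$$

**Lemma 4.** *Assume random drops, and fix $0\le s<t$. For any lane that is open at time $s$,*
$$\mathbb E\big[\mathbf 1\{\text{the lane is open at }t\}\;e^{H(s,t)}\ \big|\ \text{history up to }s\big]\le1.$$

*Proof.* Say the lane opened at time $b\le s$. Call it lane 0, so that lane $k$ of the same flow opens at $b+k$. Call lane 0 *doomed* once some lane $k\ge0$ has been hit at a time $r$ with $r+k\le t$. By (F1), a doomed lane is closed at time $t$.

At time $r$, call lane $k$ *critical* if $0\le k\le\min(r-b,t-r)$. Hitting a critical lane dooms lane 0.

While lane 0 is not doomed, every critical lane is open. Indeed, suppose critical lane $k$ is closed at time $r$. By (F2), some lane $k+k'$ was hit at a time $r'\le r-k'$. Then $r'+k+k'\le r+k\le t$, so lane 0 is doomed.

Now consider one drop at a time $r\in(s,t]$, and put $x=\min(r-s,t-r)/(M+n)$. There are at least $\min(r-s,t-r)$ critical lanes and at most $M+n$ open lanes. So if lane 0 is not yet doomed, this drop dooms it with probability at least $x$. The drop also adds $x$ to $H$.

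Since $(1-x)e^x\le1$, the product of $\mathbf 1\{\text{not doomed}\}$ and the exponential of the running sum is a supermartingale over the drops. It starts at no more than 1, and the number of drops in $(s,t]$ is bounded. ∎

We use Lemma 4 in both directions. Many drops force lanes to close, which gives fairness. Many lanes must stay open, which limits the number of drops.

**Lemma 5.** *Assume random drops, with $n$ flows present from time 0. Given the history up to a time $s\ge0$, a lane open at $s$ is still open at $s+u$ with probability at most $2\exp(-u^2/(80\bar w^2))$.*

*Proof.* The bound exceeds 1 if $u<2J_0$, so let $u\ge2J_0$. The middle half of $(s,s+u]$ contains $\lfloor u/(2J_0)\rfloor\ge u/(4J_0)$ disjoint intervals of length $J_0$. Each has at least $n/2$ drops, and each of those drops has weight at least $u/4$. So on every sample path
$$H(s,s+u)\ge\frac u4\cdot\frac u{4J_0}\cdot\frac n{2(M+n)}\ge\frac{u^2}{80\bar w^2}.$$
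Now apply Lemma 4. ∎

Counting critical lanes also gives Fuse's response function. Suppose that in each round each packet is lost independently with probability $p$. A lane of age $j$ is open exactly when all $\sum_{r=0}^j(1+\min(r,j-r))=\lfloor(j+2)^2/4\rfloor$ critical packets get through. The mean window therefore tends to
$$\sum_{j\ge0}(1-p)^{\lfloor(j+2)^2/4\rfloor}\sim\sqrt{\pi/p}\qquad(p\to0).$$
The usual formula for Reno is $\sqrt{3/(2p)}$ [4].

### 3.2 The loss rate has the same order as Reno's

**Theorem 6.** *Assume the standing conditions and random drops, with at most $n$ Fuse flows, which may arrive at any times. For all $s\ge\bar w$ and $T>0$,*
$$\mathbb E[\text{drops in }(s,s+T]]\le40n+280\,\frac{nT}{\bar w}.$$
*If $\sigma=0$, the long-run expected number of drops per period is at most $(27/e+o(1))\,n/\bar w$, where $o(1)\to0$ as $\bar w\to\infty$.*

*Proof.* See Appendix A.

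A full link carries $M$ packets per RTT, so for $\sigma=0$ and large $\bar w$ the loss rate is below $10/\bar w^2$. The theorem also covers transients. A crowd of new flows can take over most of the link at a cost of $O(n)$ drops per $\bar w$ periods.

As an example, take a 100 Gb/s link with a 100 ms RTT, 1500-byte packets and 1,000 flows. The square root rule asks for about 26,000 packets of buffer. With $B=\sigma=0$, Relentless TCP loses about $1.2\times10^{-3}$ of its packets. Inequality (1) in Appendix A bounds Fuse's long-run loss rate by $1.5\times10^{-5}$.

### 3.3 Flows become almost fair

In [1], it is an assumption that every window stays within a factor $\Delta$ of the fair share. For Fuse we can prove a probabilistic version of this at each given time.

**Theorem 7.** *Assume the standing conditions and random drops, with $n$ Fuse flows present from time 0. For every flow $i$, every $t\ge\bar w(3+9\sqrt{\ln n})$ and every $1\le\Delta\le\bar w$,*
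$$\mathbb P\big(\bar w/\Delta\le w_i(t)\le\Delta\bar w\big)\ge1-O(1/\Delta).$$

*Proof.* See Appendix B.

This holds even if flow $i$ has the whole link, or none of it, at time 0. For comparison, any algorithm that adds one packet per RTT needs $\bar w$ RTTs just to grow from zero to the fair window.

Without early drops, the system also recovers completely from departures.

**Theorem 8.** *In the setting of Theorem 7, let $\sigma=0$.*

*(a) For $0<\delta<1$, with probability at least $1-\delta$ we have $W(t)=M$ for all $t\ge\bar w+1+9\bar w\sqrt{\ln(2M/\delta)}$.*

*(b) If the flows are aligned, then $\frac1T\sum_{t=1}^T\mathbb E\,w_i(t)\to\bar w$ for every flow $i$.*

*Proof.* See Appendix C.

### 3.4 A larger buffer cannot buy a better loss rate

A flow that sees no loss for a long time cannot tell whether the other flows have left. If it must use free capacity promptly, it has to grow in both cases. This forces loss on every algorithm.

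Consider $n$ aligned flows with rounds of one RTT. Call an algorithm *loss-based* if each flow's window depends only on its own past drops and its own random bits. The algorithm may know $n$, $M$, the time and the flow's identity.

**Definition.** Let $u_i$ be the number of packets that flow $i$ would put in flight in round $t+T$ if it had no drops in rounds $t,\dots,t+T-1$. The algorithm is *$T$-responsive at $t$* if $\mathbb P(u_i\ge2\bar w)\ge3/4$ for every $i$.

**Theorem 9.** *Let $\sigma=0$ and $\bar w\ge10$, with any buffer size and any rule for choosing which packets to drop. A loss-based algorithm that is $T$-responsive at $t$ suffers at least $n/4$ drops in rounds $t,\dots,t+T$ in expectation.*

*Proof.* Let $X$ count the drops in rounds $t,\dots,t+T-1$, and let $Y$ count those in round $t+T$. Let $S$ be the set of flows that have $u_i\ge2\bar w$ and suffer none of the first $X$ drops. Then $\mathbb E|S|\ge3n/4-\mathbb EX$.

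These flows put at least $2\bar w|S|$ packets in flight in round $t+T$, so $2\bar w|S|\le M+Y$. Hence $|S|\le n/2+Y$. Combining the two bounds gives $\mathbb E(X+Y)\ge n/4$. ∎

An algorithm that is always $T$-responsive therefore drops $\Omega(n/T)$ packets per RTT. Fuse matches this for every $T\ge J_0$. With a period of $h=\lfloor T/J_0\rfloor$ RTTs, it opens at least $2\bar w$ lanes in $T$ RTTs, and keeps them if it is not hit. By Theorem 6 it drops $O(n/(h\bar w))=O(n/T)$ packets per RTT.

*So for every $T\ge\lceil2\bar w\rceil$, the best possible number of drops per RTT under random drops is $\Theta(n/T)$. It is attained with full utilization and no buffer.*

### 3.5 Flows with different RTTs

Suppose flow $i$ knows its propagation RTT $r_i$, and all flows share an upper bound $r$. Following Zailer and Keslassy [9], let flow $i$ delay each transmission by $r-r_i$. All flows then behave as if their propagation RTT were $r$, and our theorems apply with the BDP computed from $r$.

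For Reno, inflating the BDP in this way would inflate the buffer. For Fuse with $\sigma=0$, the required buffer remains zero. All lanes now carry the same rate, so Theorems 7 and 8 give fairness of rates with no RTT bias.

## 4 Sizing buffers for a link that drops early

Theorem 3 relies on exact cancellation. An early drop starts a decrease that no increase is waiting to cancel, so the queue shrinks until some other decrease ends. The next theorem bounds how far it can shrink.

**Theorem 10.** *Assume the standing conditions, with $n$ Fuse flows present from time 0. Let $0<\delta<1$.*

*(a) If the flows are aligned, then whichever packets are dropped, every round $t\ge5\bar w$ has*
$$W(t)\ge M-\sigma\lceil\bar w\rceil.$$

*(b) If the flows are aligned and drops are random, then for each round $t\ge5\bar w$, with probability at least $1-\delta$,*
$$W(t)\ge M-2\sigma-O\Big(\sigma\big(\sigma+\ln(M/\delta)\big)\frac{\bar w}n\Big).$$

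*(c) Let $G=\lceil\bar w+9\bar w\sqrt{\ln(2M/\delta)}\rceil$. If drops are random, then even without alignment, for each $t\ge G+\bar w+2$, with probability at least $1-\delta$,*
$$W(t)\ge M-\sigma(G+1).$$

*Proof.* See Appendix D.

In each case, the link is fully utilized if $B$ is at least the amount subtracted from $M$. When $B\le\mathrm{BDP}$ we have $\bar w\le2\,\mathrm{BDP}/n$, and part (b) has two useful consequences.

* If $n^2\ge(\sigma+\ln(M/\delta))\,\mathrm{BDP}$, a buffer of $O(\sigma)$ is enough. With that many flows, the buffer only has to be proportional to the noise.
* If $\sigma$ and $\ln(M/\delta)$ are at most $\sqrt n$, a buffer of $O(\sqrt n+\mathrm{BDP}/n)$ is enough. So the $\mathrm{BDP}/n$ target of [1] is met, up to an additive $O(\sqrt n)$, even with this much noise.

## 5 Recommendations

**For algorithm designers.** The size of a decrease and its speed are separate choices. In Fuse, the size sets the loss rate and the convergence time, while the speed sets the buffer. Matching the speed of each decrease to the speed of one flow's increase removes the need to desynchronize flows.

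**For operators.** Our results do not justify shrinking buffers under today's traffic. They suggest that, with a suitable algorithm, the quantities to measure would be burstiness and flow departures. We have not implemented Fuse, and a testbed like that of [1] would show how well the model describes it.

## 6 Related Work

The BDP rule appears in [2] and the square root rule in [3]. Spang et al. [1] weaken the assumptions of the latter and extend it to newer algorithms. Our model and our question come from their paper. Lautenschlaeger [14] explains how delayed feedback synchronizes Reno flows at a drop-tail queue. Enachescu et al. [10] obtain logarithmic buffers in a packet-level model, using Poisson pacing and bounded windows, at less than full utilization.

The closest algorithms are Relentless TCP [5, 6], whose response to loss is our Rule 2, and the binomial algorithms [7]. Tiny Buffer TCP [12] also removes one packet per signal, using ECN and a slower increase. Shorten and Leith [11] adapt the AIMD parameters to the available buffer. Jin et al. [13] use history in the increase rule to make gentle algorithms more responsive. Proportional Rate Reduction [8] spreads a decrease over one RTT, where Fuse spreads it over about $\bar w$ RTTs. We know of no earlier proof of full utilization without a buffer together with Reno-order loss and comparable convergence time.

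Rule 3 resembles the spread of fire in forest-fire automata [17]. That additive increase and proportional decrease lead to fairness is due to Chiu and Jain [18].

CAPS [9] removes the queue caused by packet timing once rates are fixed, which complements our treatment of changing rates. Zarchy et al. [16] and Agarwal et al. [15] prove other tradeoffs among congestion control goals. Theorem 9 uses the familiar observation, also found in [15], that a flow must act identically in situations it cannot tell apart.

## 7 Conclusion

In the window model, long-lived flows do not need a buffer in order to be efficient and fair. Three local rules keep a drop-tail link full. Under random drops they also give almost fairness and the best possible order of loss for their speed.

Several questions remain. For $T$ much smaller than $\bar w$, where Cubic operates on fast links, we do not know whether the bound of Theorem 9 can be met without a buffer. Our bound for early drops is weaker for unaligned flows than for aligned ones. We have not analyzed packet timing, multiple bottlenecks, continual departures, or competition with deployed algorithms.

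## Appendix A: Proof of Theorem 6

We show that many lanes survive any short interval containing a drop, and then apply Lemma 4. Let
$$J=\Big\lfloor\frac{2M}{3(n+\sigma)}\Big\rfloor-1.$$
The standing conditions give $2\bar w/15\le\bar w/3-2\le J\le2\bar w/3-1$.

**Many lanes survive.** Let $A(t)=W(t)-W(t-1)$. For $t>1$, the jump of $A$ at $t$ is $\partial W(t)-\partial W(t-1)$, which is at least $-L(t)$ by Lemma 2. So $A$ decreases only at drops. At a drop, $A(t)\ge(M-\sigma)-M=-\sigma$. Hence, if there is a drop at a time $r>1$, then $A\ge-\sigma$ from $r$ onward. This gives
$$W(r+k)\ge M-(k+1)\sigma\qquad\text{for all integers }k\ge0.$$

Fix $t\ge J+1$, and suppose there is a drop at some $r\in(t-J,t]$. Take $k=\lceil t-r\rceil\le J$. At most $n$ lanes open in $(t,r+k]$, so
$$W(t)\ge M-(J+1)\sigma-n.$$
At most $nJ$ lanes open in $(t-J,t]$. The number of lanes open at both $t-J$ and $t$ is therefore at least
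$$M-(n+\sigma)(J+1)\ge M/3.$$

**Few drops occur.** Write $H=H(t-J,t)$. If $H>0$, there is a drop in $(t-J,t]$. Summing Lemma 4 over the at most $M$ lanes open at $t-J$ gives
$$\frac M3\,\mathbb E\big[e^H\mathbf 1\{H>0\}\big]\le M.$$
Since $x\le e^{x-1}$, we get $\mathbb EH\le3/e$.

Integrate this over $t\in[s,s+T+J]$, which is allowed because $s\ge\bar w\ge J+1$. Each drop in $(s,s+T]$ contributes exactly $J^2/(4(M+n))$ to $\int H(t-J,t)\,dt$, and other drops contribute nonnegative amounts. Therefore
$$\mathbb E[\text{drops in }(s,s+T]]\le\frac{12\,(M+n)(T+J)}{e\,J^2}.\tag{1}$$
Substituting $M+n\le1.1n\bar w$ and $J\ge2\bar w/15$ gives the first claim. If $\sigma=0$, then $J=2\bar w/3-O(1)$. Dividing (1) by $T$ and letting $T\to\infty$ gives the second. ∎

## Appendix B: Proof of Theorem 7

**The window is rarely large.** Flow $i$ has at most $M$ lanes open at time 0. The lanes that it opens in $(0,t]$ have ages at least $0,1,2,\dots$ at time $t$. By Lemma 5,
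$$\mathbb E\,w_i(t)\le2Me^{-t^2/(80\bar w^2)}+\sum_{k\ge0}2e^{-k^2/(80\bar w^2)}.$$
The first term is at most $2M/n=2\bar w$, because $t\ge9\bar w\sqrt{\ln n}$. The sum is at most $2+\bar w\sqrt{80\pi}\le17\bar w$. Markov's inequality gives $\mathbb P(w_i(t)>\Delta\bar w)\le19/\Delta$.

**The window is rarely small.** Let $k=\lceil\bar w/\Delta\rceil\le2\bar w/\Delta$. Flow $i$ opens $k$ lanes in $(t-k,t]$. By (F2), all of them are open at $t$ unless one of them is hit. Each drop hits one of them with conditional probability at most $k/(M-\sigma)$.

Since $t-k\ge\bar w$ and $k\le2\bar w$, Theorem 6 bounds the expected number of drops in $(t-k,t]$ by $O(n)$. Hence
$$\mathbb P\big(w_i(t)<\bar w/\Delta\big)\le O(n)\cdot\frac{k}{0.9M}=O(1/\Delta).\qquad∎$$

## Appendix C: Proof of Theorem 8

**Part (a).** We claim that whenever $W$ decreases at a time $t>0$, some lane opened by time 0 closes at $t$.

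As in Theorem 3, a time with $\partial W<0$ has no drop. Let $k\ge0$ be the integer with $t-k\in(0,1]$. Repeated use of Lemma 2 shows that $\partial W<0$, and so no drop occurs, at each of $t,t-1,\dots,t-k$. Every lane that closes at one of these times is therefore retired. Tracing Rule 3 backward from a lane that closes at $t$, we find a younger lane that closed at time $t-k-1\le0$. This proves the claim.

Let $u=9\bar w\sqrt{\ln(2M/\delta)}$. By Lemma 5 and a union bound, with probability at least $1-\delta$ all lanes opened by time 0 are closed at time $u$. From then on $W$ never decreases. By Lemma 1 there is a drop within $\bar w+1$ further periods, and at that drop $W=M$.

**Runs.** For aligned flows we use the following description, here and in Appendix D. A *run* is a maximal set of consecutive open lanes of one flow. The run containing the flow's newest lane is its *front run*, which is empty if that lane is closed. All other runs are *burning*.

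After any round, the lane just younger than a burning run must have closed in that same round. Otherwise Rule 3 would already have retired the run's youngest lane. So each round proceeds as follows.

1. Every front run gains a lane, and every burning run loses its youngest lane.
2. Each drop splits a run. The older piece, if nonempty, is a burning run. The younger piece keeps the run's type.

**Part (b).** Let $z_i$ be the length of the front run of flow $i$. Fix two flows $i$ and $j$, and let $\rho$ be the first round $\ge0$ after which $z_i=z_j$.

Consider a round with drops that begins with $z_i\ne z_j$. If it has exactly one drop, that drop may cut the longer front run to the length of the shorter. If it has two or more, the first two may hit the newest lanes of $i$ and $j$, leaving $z_i=z_j=0$. In either case the lengths become equal with probability at least $(M+n)^{-2}$. By Lemma 1, $\mathbb E\rho<\infty$.

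Runs that are burning at time $\rho$ disappear within $M$ rounds, and their evolution does not depend on which flow owns them. Apart from the ownership of those runs, the state at time $\rho$ is symmetric in $i$ and $j$, and so are the dynamics. Given the history up to $\rho$, the windows $w_i(t)$ and $w_j(t)$ therefore have the same law for each $t\ge\rho+M$. It follows that, for every $T$,
$$\Big|\sum_{t=1}^T\mathbb E\big(w_i(t)-w_j(t)\big)\Big|\le M(\mathbb E\rho+M).$$
By part (a), $\mathbb EW(t)\to M$. So each of the $n$ time averages tends to $M/n$. ∎

## Appendix D: Proof of Theorem 10

**Part (a).** Let $s\le t$ be the last round with a drop. Lemma 1 gives $s>t-J_0\ge J_0$. Let $K_k$ be the number of burning runs of length at least $k$ after round $s$.

Each burning run lies just behind a different lane that closed in round $s$. The number of lanes that closed in that round is $n+W(s-1)-W(s)\le n+\sigma$. So $K_1\le n+\sigma$.

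There are no drops in $(s,t]$, and therefore
$$W(t)=W(s)+\sum_{k=1}^{t-s}(n-K_k).$$
Since $K_k$ is nonincreasing and $W(s)\ge M-\sigma$, we have for every integer $h\ge0$
$$K_{h+1}\le n\quad\Longrightarrow\quad W(t)\ge M-\sigma(h+1).\tag{2}$$
Runs are disjoint, so $K_k\le M/k$. Taking $h+1=\lceil\bar w\rceil$ proves (a).

**Part (b).** We show that random drops leave many short runs, so that (2) applies with a much smaller $h$.

*Claim.* Fix a round $s\ge J_0$ and an integer $1\le h\le\bar w$. Let $N=\lfloor n/32\rfloor$ and $m=\lfloor Nh/(6\bar w)\rfloor$, and suppose $m\ge\max(2\sigma,1)$. Let $\mathcal E$ be the event that round $s$ has a drop and ends with $K_{h+1}>n$. Then $\mathbb P(\mathcal E)\le8Me^{-m/6}$.

*Proof of the claim.* During the drops of round $r$, give a burning run of length $\ell$ the *deadline* $r+\ell$. The deadline changes only if the run is hit. Call the run *late* if its deadline exceeds $s+h$, and *timely* if its deadline lies in $(s,s+h]$. On $\mathcal E$, round $s$ ends with more than $n$ late runs, and with $K_1-K_{h+1}<\sigma$ timely runs.

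Number the drops in rounds $(s-J_0,s]$ in order. There are at least $n/2$ of them by Lemma 1, and at most $M+nJ_0\le4M$. The number of late runs rises by at most one at each drop, and never rises otherwise. So on $\mathcal E$, each of the last $N$ drops finds at least $n/2$ late runs.

Fix an index $u\le4M$, and consider the block of drops numbered $u,\dots,u+N-1$. Call a drop in round $r$ a *success* if it hits a late run and the older piece has length in $(s-r,\,s-r+h]$. That piece is a timely run. Every late run has exactly $h$ such positions. So a drop that finds at least $n/2$ late runs is a success with conditional probability at least
$$\frac{hn/2}{M+n}\ge\frac h{3\bar w}.$$

Mark the timely runs created by the first $m$ successes of the block, and remove a mark when its run is hit. A marked run has length at most $J_0+h\le3.1\bar w$. So each drop hits a marked run with conditional probability at most $3.1\bar wm/(0.9M)\le4m/n$.

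We use two Chernoff bounds for a binomial variable $X$ with mean $\mu$:
$$\mathbb P(X<\mu/2)\le e^{-\mu/8},\qquad\mathbb P(X\ge x)\le(e\mu/x)^x\quad\text{for }x>\mu.$$
By stochastic domination, they bound the following two events.

* The block is complete, each of its drops finds at least $n/2$ late runs, and it has fewer than $m$ successes. The comparison mean is $Nh/(3\bar w)\ge2m$, so this has probability at most $e^{-m/4}$.
* At least $m/2$ drops of the block hit marked runs. The comparison mean is $4mN/n\le m/8$, so this has probability at most $(e/4)^{m/2}\le e^{-m/6}$.

On $\mathcal E$, one of these events must occur for the block formed by the last $N$ drops. Otherwise more than $m/2\ge\sigma$ timely runs would remain after round $s$. A union bound over $u$ proves the claim.

Now set
$$m_0=\big\lceil\max\big(2\sigma,\ 6\ln(24M^2/\delta)\big)\big\rceil,\qquad h=\lceil384\,m_0\,\bar w/n\rceil.$$
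If $h>\bar w$, part (a) already gives $W(t)\ge M-\sigma(h+1)$. Otherwise $n\ge384$, so $N\ge n/64$ and $m\ge m_0$. Apply the claim to each of the $J_0\le3M$ possible values of $s$. With probability at least $1-24M^2e^{-m_0/6}\ge1-\delta$, the hypothesis of (2) holds. In both cases,
$$W(t)\ge M-\sigma(h+1)\ge M-2\sigma-384\,\sigma m_0\,\bar w/n,$$
which proves (b).

**Part (c).** If $a\ge1$ and $(a,b]$ contains no drop, then summing Lemma 2 over $(a,b]$ gives
$$W(b)-W(a)\ge W(b-1)-W(a-1).\tag{3}$$

For $0\le k\le G$, let $d_k$ be the time of the last drop at or before $t-k$. It exists by Lemma 1. Put
$$a_k=\max_{0\le j\le k}(d_j+j).$$
Then $t-\bar w-1<a_0\le a_1\le\dots\le a_G\le t$. Moreover, $(a_k-j,\,t-j]$ contains no drop whenever $0\le j\le k$.

If $a_k>a_{k-1}$, then $a_k-k=d_k$. Applying (3) $k$ times,
$$W(a_k)-W(a_{k-1})\ge W(d_k)-W(a_{k-1}-k)\ge(M-\sigma)-M=-\sigma.$$
Since $W(a_0)\ge M-\sigma$, we obtain $W(a_G)\ge M-\sigma(G+1)$. The same bound holds for $W(t)$ unless some lane closes at a time $r\in(a_G,t]$.

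In that case there is no drop at any of $r,r-1,\dots,r-G$. Tracing Rule 3 backward, a younger lane closed at time $r-G-1$. So the lane that closes at $r$ was open at both $t-G-1$ and $t-\bar w-1$. By Lemma 5, such a lane exists with probability at most
$$2M\exp\Big(-\frac{(G-\bar w)^2}{80\bar w^2}\Big)\le\delta.\qquad∎$$
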